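# PATHS, FLOWERS, AND UNIMODULAR PROGRAMMES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Let $V$ be a set of $n$ vertices, and let $M$ be a matching which leaves exactly two of them, $s$ and $t$, exposed. A pair of vertices not in $M$ is a *free edge*. A set $X$ of free edges is *augmenting* if the graph $M\cup X$ contains an alternating path from $s$ to $t$; otherwise it is *blocked*. By Berge's theorem (**2**), $X$ is blocked exactly when $M$ is a maximum matching of $M\cup X$. We call the task of telling the two cases apart *Berge's test*.

For bipartite graphs the test is a network flow problem. For general graphs Edmonds (**6**) carried it out by shrinking blossoms, and he remarked that matching, although tractable, lies outside the family of "unimodular" problems. Certainly its natural constraint matrix is not totally unimodular. We ask whether some other totally unimodular matrix, with any auxiliary variables and gadgets whatever, could do the work of the blossoms for a single augmentation.

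A *monotone programme* consists of integer matrices $A,B$, with $B\ge0$, integer vectors $b,c$, and an integer $c_0$. It *accepts* the set $X$, with incidence vector $\chi_X$, if some real vector $x$ satisfies

$$x\ge 0,\qquad Ax\le b+B\chi_X,\qquad c\cdot x\ge c_0 .$$

It *performs* Berge's test if it accepts precisely the augmenting sets. Its *size* is the number of rows and columns of $A$. Its *height* is the largest absolute value in its data. It is *unimodular* if $A$ is totally unimodular.

**THEOREM.** (a) *Berge's test is performed by a monotone programme of height one and size $O(n^3)$.*

(b) *It is performed by a unimodular monotone programme of height one and size $n^{O(\log n)}$.*

(c) *There is a constant $\delta>0$ such that, for all large even $n$, every unimodular monotone programme of height at most $2^{n^{1/3}}$ which performs it has size at least $n^{\delta\log n}$.*

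Part (c) is the main result. Part (b) shows that it is sharp up to the value of $\delta$. Part (a), which is essentially due to Ventura and Eisenbrand (**20**), shows that the obstacle is unimodularity itself.

Earlier lower bounds concern different questions. Rothvoss (**16**) proved that the matching polytope has no small extended formulation. In view of (a), no argument valid for all linear programmes can give (c). Fiorini and Pashkovich (**7**) proved exponential bounds for extended formulations by uncapacitated flows, which are a special kind of unimodular system. The monotone circuit bounds for matching (**4**) hold already for bipartite graphs, where small unimodular programmes exist.

Grochow (**11**) deduced from Rothvoss's theorem that the perfect matching polynomial is not a small monotone projection of the permanent. His Open Question 5.1 asks for the same statement about Boolean functions. Part (c) supplies it with a superpolynomial, though not exponential, bound; see (7.1).

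Section 2 discusses the definitions and the sources of the method. Section 3 proves (a) and (b). Section 4 pairs off the elements in which a circuit of a regular matroid crosses a cocircuit. Section 5 uses this pairing to turn a unimodular programme into a restricted procedure for locating an edge missing from a blocked set. Section 6 shows that such procedures must be large. Section 7 assembles the proof. Logarithms are to base two.

## 2. Digression.

Some restriction is needed on how a programme receives its graph. If any computation could precede it, that computation might be the blossom algorithm. We ask only that the presence of an edge should loosen constraints, as it does in a reduction by gadgets. This is one of the models of monotone linear programming studied by de Oliveira Oliveira and Pudlák (**15**). Without the condition $B\ge0$, unimodular programmes would include all nondeterministic branching programs, for which no explicit superpolynomial bound is known.

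Within that restriction the class is wide. It includes assignment, transportation and minimum-cost flow problems. It includes their duals, such as minimum cuts and systems of potentials, and every totally unimodular mixture of the two kinds. The variables need have no meaning in terms of matchings, and the programme need not be constructible by any algorithm. The bound on the height is used only to limit the number of steps in (5.3).

We follow Karchmer and Wigderson (**13**) in imagining two parties. One holds an augmenting set, the other holds a blocked set, and they seek an edge of the first which is missing from the second. Flows and potentials make unequal demands on the two parties, in opposite directions; compare Grigni and Sipser (**10**). A general unimodular programme may use both. Our example defeats the combination by making two pieces of information necessary in succession: which blossom the path visits, and where the base of that blossom lies.

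Several tools are borrowed. Seymour's decomposition (**19**) is used in the form given by Dinitz and Kortsarz (**5**); Aprile and Fiorini (**1**) have used such decompositions to construct extended formulations. The device of showing one party an initial segment of the other's list comes from (**14**). The proof of (6.4) is the usual induction for hypercontractive inequalities. The partition in (6.5) is that of (**9**), and the summation in (6.6) is in the spirit of the partition bound (**12**).

## 3. Two programmes.

**3.0.** Give $t$ a fictitious mate $t'$, and write $\bar x$ for the mate of $x$. The *positions* are $t'$ and the vertices other than $t$. For positions $x\ne t'$ and $x'\ne s$, there is a *step* $x\to x'$ if $x\overline{x'}$ is a free edge, and the step *uses* that edge. An augmenting path $s=x_0,y_1,x_1,\dots,y_l=t$ gives steps $x_0\to x_1\to\dots\to x_l=t'$, with $y_i=\bar x_i$.

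Let $Y$ be blocked. Edmonds's description of a graph with a maximum matching (**6**, 6.0–6.4) provides disjoint sets of *outer* and *inner* vertices of $M\cup Y$. The outer vertices fall into *classes*, the complete expansions of the outer vertices of his graph $G^*$. Each class has exactly one vertex not matched within it, its *base*. Both $s$ and $t$ are bases, and each inner vertex is matched to a base. An outer vertex is joined only to inner vertices and to vertices of its own class.

Write $\beta(x)$ for the base of the class of $x$, and put $\beta(x)=\bot$ if $x$ is not outer. In particular $\beta(t')=\bot$.

**3.1.** *If $x$ is outer, the step $x\to x'$ uses an edge of $Y$, and $\overline{x'}\ne\beta(x)$, then $x'$ is outer and $\beta(x')$ is either $\beta(x)$ or $x'$.*

Either $\overline{x'}$ is inner, and its mate is a base, or it is in the class of $x$ and is matched within that class.

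**3.2.** *Proof of* (a). Take non-negative variables $\varphi(\alpha)$ and $\varphi_b(\alpha)$ for every step $\alpha$ and every position $b\ne t'$. Let $\iota(b)$ be the sum of $\varphi$ over the steps into $b$, except that $\iota(s)=1$. Impose these constraints:

1. $\varphi_b(\alpha)\le\varphi(\alpha)\le\chi_X(e)$, where $e$ is the edge used by $\alpha$.
2. $\varphi_b(x\to x')=0$ if $\overline{x'}=b$.
3. The net outflow of $\varphi_b$ is $\iota(b)$ at $b$, and zero at every other position except $t'$.

Given an augmenting path, let $\varphi$ indicate its steps. Let $\varphi_{x_i}$ indicate its steps from $x_i$ onwards, and let the other $\varphi_b$ vanish. This is a solution.

Suppose there were a solution for a blocked set. A class with base $b\ne t$ has net $\varphi_b$-outflow $\iota(b)$. By (3.1), every step which leaves the class and carries some of $\varphi_b$ ends at a base other than $s$ and $t$. Summing over these classes gives $1+\sum\iota(b)\le\sum\iota(b)$, with both sums over the bases other than $s$ and $t$. This is impossible.

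**3.3.** *Proof of* (b). We define monotone formulas $F_h(x,b;x',b')$ by a halving recursion like Savitch's (**17**). Here $x,x'$ are positions and $b,b'\in V\cup\{\bot\}$. If $b=\bot$, the formula is false. Otherwise $F_0$ is:

- true, if $x=x'$ and $b'\ne b$;
- the variable of the edge used by $x\to x'$, if this is a step, $\overline{x'}\ne b$, and $b'\notin\{b,x'\}$;
- false in all other cases.

For $b\ne\bot$ put

$$F_{h+1}(x,b;x',b')=\bigvee_{x''}\ \bigwedge_{b''}\ \big(F_h(x,b;x'',b'')\vee F_h(x'',b'';x',b')\big).$$

On a blocked set, $F_h(x,\beta(x);x',\beta(x'))$ is always false. For $h=0$ this follows from (3.1). For the induction, answer each $x''$ with $b''=\beta(x'')$.

On a set containing an augmenting path, let $Z_i=\{y_{i+1},\dots,y_l,\bot\}$. We claim that $F_h(x_i,b;x_j,b')$ is true whenever $0\le j-i\le2^h$, $b\notin Z_i$, and $b'\in Z_j$. For $h=0$, use $Z_j\subset Z_i$ and $x_j\notin Z_j$, together with $y_j\in Z_i$ when $j=i+1$. For the induction, let $x''=x_k$ be a midpoint. If $b''\in Z_k$, the first alternative holds; otherwise the second does.

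Hence $F_h(s,s;t',\bot)$, with $h=\lceil\log n\rceil$, performs Berge's test. It has at most $(2n(n+1))^h$ leaves. Turn conjunctions into series connections and disjunctions into parallel connections. Give each arc the value of its leaf as capacity, and ask for a flow of value one. This proves (b).

## 4. Circuits and cocircuits.

**4.0.** Let $A$ be totally unimodular, with column set $E$ and $|E|\ge2$. A *signed circuit* is a non-zero vector of the kernel of $A$ which has minimal support and entries $0,\pm1$. A *signed cocircuit* is such a vector of the row space.

We use some standard facts (see **18**). Every vector $\xi$ of the kernel is a non-negative combination of signed circuits which *conform* to it, that is, have the sign of $\xi$ wherever they are non-zero. The same holds for the row space and the signed cocircuits. The supports are the circuits and cocircuits of a regular matroid $\mathcal M$. A *cycle* is a disjoint union of circuits, and a *cocycle* is a disjoint union of cocircuits. Over $GF(2)$, the cycles and cocycles are orthogonal complements. Every cycle (cocycle) is the support of a $0,\pm1$ vector of the kernel (row space).

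A function of two arguments is *split, of width $W$*, if it has the form

$$T(P,Y)=G(\phi(P),Y)\cdot H(P,\psi(Y)),$$

where $G$ and $H$ take values in $[0,1]$, and $\phi$ and $\psi$ each take at most $2^W$ values. Thus each party computes one factor after receiving $W$ bits from the other, and neither message depends on the other message. A product of split functions is split, and the widths add.

**4.1.** *To each signed circuit $C$ and signed cocircuit $D$ one can assign a non-negative matrix $K_{CD}$ on $E\times E$ with the following properties.*

(i) *Row $e$ sums to one if $C_eD_e=-1$, and vanishes otherwise. Column $f$ sums to one if $C_fD_f=1$, and vanishes otherwise.*

(ii) *For fixed $e$ and $f$, the function $(C,D)\mapsto K_{CD}(e,f)$ is split, of width $O(\log^4|E|)$.*

The proof occupies the rest of the section.

**4.2** (Seymour, **19**; Dinitz and Kortsarz, **5**; see also **8**). *There are a tree $\mathcal T$ and matroids $\mathcal M_\tau$ on sets $E_\tau$, one for each node $\tau$, such that:*

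1. *Each $\mathcal M_\tau$ is graphic, cographic, or obtained from $R_{10}$ by deleting elements and adding parallel elements.*
2. *Non-adjacent nodes have disjoint sets. Adjacent nodes share nothing, or one element, or a three-element circuit of both matroids.*
3. *$E$ consists of the unshared elements. The cycles of $\mathcal M$ are the subsets of $E$ which are sums modulo two of one cycle from each $\mathcal M_\tau$.*
4. *The numbers of nodes and elements are bounded by a polynomial in $|E|$.*

Note that the shared sets are pairwise disjoint, since $\mathcal T$ has no triangle.

Choose a totally unimodular representation at each node. At a graphic node its kernel consists of the circulations in a directed graph, and its row space of the potential differences. At a cographic node these roles are exchanged. At a node of the third kind it has at most five rows. By changing signs of columns, arrange that the all-one vector on each shared triple is a signed circuit at both of its nodes.

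**4.3.** *One can choose $0,\pm1$ vectors $C^\tau$ in the kernels, depending only on $C$, and $D^\tau$ in the row spaces, depending only on $D$, so that:*

1. *On a set shared by $\tau$ and $\tau'$ we have $C^\tau=-C^{\tau'}$ and $D^\tau=D^{\tau'}$, and $C^\tau$ has at most one non-zero entry there.*
2. *$C^\tau_jD^\tau_j=C_jD_j$ for $j\in E\cap E_\tau$.*

Write a circuit of $\mathcal M$ as a sum of cycles of the $\mathcal M_\tau$. These agree on the shared sets. Where they contain two or three elements of a shared triple, add that triple to both. Lift each cycle to a $0,\pm1$ vector. Proceeding along the tree, negate whole vectors as needed to make adjacent ones opposite on their shared set.

By taking orthogonal complements in (4.2), each cocircuit of $\mathcal M$ extends to cocycles of the $\mathcal M_\tau$ which agree on the shared sets. Lift these also. On a shared triple the entries of a lift sum to zero, so its support there determines it up to sign. We may therefore negate whole vectors to make adjacent ones agree.

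Restricting to $E$ gives a vector $\hat C$ for each circuit and a vector $\hat D$ for each cocircuit. Adding the equations $C^\tau\cdot D^\tau=0$ gives $\hat C\cdot\hat D=0$. Hence, in the matrix whose rows are the $\hat D$, every circuit of $\mathcal M$ is dependent. Every basis of $\mathcal M$ is independent there, as its fundamental cocircuits show. So this matrix represents $\mathcal M$ over the reals.

Two real representations of a binary matroid differ only by row operations and scaling of columns (**3**). Thus, for a fixed invertible diagonal matrix $\Lambda$, each $\hat D$ is a multiple of $\Lambda D$, and each $\hat C$ is a multiple of $\Lambda^{-1}C$. Negate the family $(C^\tau)$ or the family $(D^\tau)$ if necessary to make these multiples positive. Then $\hat C_j\hat D_j$ has the sign of $C_jD_j$, and so equals it.

**4.4.** Call a pair $(\tau,j)$ with $j\in E_\tau$ a *cell*, and give it the *weight* $C^\tau_jD^\tau_j$. The cells of a node have total weight zero. The two cells of a shared element have opposite weights.

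The *leader* at a cographic node is the party holding $D$. At the other nodes it is the party holding $C$.

*The leader, knowing only its own vector, can order $E_\tau$ so that $O(\log|E|)$ bits from the leader enable the other party to compute the total weight of any given interval.*

At a graphic or cographic node the leader's vector is a circulation. Reverse its negative arcs and decompose it into directed circuits. List the arcs circuit by circuit, each in cyclic order, and then list the remaining elements. Against a potential difference, a whole circuit contributes zero. So an interval contributes as much as at most two paths, and it suffices to name their ends.

At a node of the third kind any order will do. The leader sends the sum of the columns of the interval with coefficients $C^\tau_j$. This consists of at most five integers, each at most $|E_\tau|$ in absolute value.

**4.5.** For a subtree $\mathcal U$ of $\mathcal T$ we construct a rooted binary tree $\Gamma(\mathcal U)$. Its leaves are the elements of $E$ lying in $\mathcal U$, together with some blank leaves.

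Choose, independently of $C$ and $D$, a *centre* $\tau$ such that each component of $\mathcal U-\tau$ has at most half the nodes of $\mathcal U$. Form a row of *slots*: first the elements of $E_\tau$ in the leader's order, then one spare slot for each component. Build a balanced binary tree, the *slot tree*, over this row.

For each component $\mathcal U'$, identify the root of $\Gamma(\mathcal U')$ with a slot. This is the element shared by $\tau$ and $\mathcal U'$ at which $C^\tau\ne0$, if there is one, and the spare slot of $\mathcal U'$ otherwise. Slots which belong to $E$ remain leaves, and unused slots are blank.

Starting from $\mathcal T$, the recursion has $O(\log|E|)$ levels. Give a leaf $j\in E$ the weight $C_jD_j$, and a blank leaf the weight zero. Give any other vertex the total weight of the leaves below it.

A *boundary cell* of $\mathcal U$ is a cell of one of its nodes whose element is shared with a node outside $\mathcal U$. Each neighbour of $\mathcal U$ is the centre of a subtree at an earlier level containing $\mathcal U$, and is joined to $\mathcal U$ by a single edge. So there are $O(\log|E|)$ boundary cells. The *home* of a boundary cell, or of an element of $E$ in $\mathcal U$, is its own slot if it lies at $\tau$. Otherwise it is the slot at which its component is attached.

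*The weight of a slot equals the weight of its cell at $\tau$ (zero for a spare slot), minus the weights of the boundary cells whose home it is.*

For a slot carrying a component $\mathcal U'$, add up all cells of $\mathcal U'$. The total is zero, and elements shared within $\mathcal U'$ cancel. What remains consists of the elements of $E$ in $\mathcal U'$, the boundary cells of $\mathcal U$ in $\mathcal U'$, and the cells facing $\tau$. By (4.3), the last of these total minus the weight of the slot's cell. This is the assertion. For the other slots it is immediate.

**4.6.** Along each edge of $\Gamma(\mathcal T)$, send downwards a flow equal to the weight of its lower end; a negative amount flows upwards. The root has weight $C\cdot D=0$, so flow is conserved at every vertex which is not a leaf. The leaves of weight $-1$ are unit sources, and those of weight $1$ are unit sinks.

Start a walk at a source $e$. At each vertex, let it choose an outgoing edge with probability proportional to the flow. Define $K_{CD}(e,f)$ to be the probability that it ends at $f$, and to be zero if $e$ is not a source. The oriented tree has no directed circuit. Hence, if one walk starts from every source, induction shows that the expected number crossing each edge equals its flow. This proves (i).

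For $e\ne f$, the number $K_{CD}(e,f)$ is the indicator of $C_eD_e=-1$, multiplied by one probability for each interior vertex of the path from $e$ to $f$. Each probability is determined by the direction of the path and the weights of that vertex's children. The path runs through $O(\log|E|)$ slot trees, and which ones they are does not depend on $C$ or $D$.

Consider one of them, belonging to $\mathcal U$. Call its boundary cells *special*, and likewise $e$ and $f$ if they lie in $\mathcal U$. A special object has at most four possible homes, known in advance. The leader sends:

- its own entries at the special objects and at their possible homes;
- the positions of the possible homes in the row;
- the bits of (4.4) for the interval below each ancestor of a possible home in the slot tree, and below each child of such an ancestor.

This takes $O(\log^3|E|)$ bits. The other party now knows $C^\tau$ at the possible homes, and so knows the actual homes. By (4.5) it can compute every weight needed, and hence the product of the probabilities belonging to this slot tree. Multiplying over the slot trees, and by the indicator, proves (ii).

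## 5. Programmes and schemes.

**5.0.** Consider Berge's test on $n_0$ vertices. Let $P$ range over the augmenting sets and $Y$ over the blocked sets. A *scheme* of width $W$ is a list of split functions $T_i(P,Y)$ of width $W$, its *terms*, such that

$$\sum_iT_i(P,Y)\le1\qquad\text{for all }P,Y.$$

Each term is labelled by a free edge. The *success* of the scheme at $(P,Y)$ is the sum of the terms whose labels lie in $P-Y$.

**5.1.** *There is an absolute constant $c_1$ with the following property. Suppose that a unimodular monotone programme of size $S$ and height $U$ performs Berge's test on $n$ vertices. Let $q\ge c_1\log(nSU)$ be an integer, and let $n_0$ be even, with $q^2n_0\le n$. Then there is a random scheme for $n_0$ vertices, with at most $Sn^2+1$ terms and width $O(\log^4(Sn))$, whose expected success at every pair $(P,Y)$ is at least $1/4$.*

**5.2.** We first put the programme in a convenient form. By total unimodularity, the vertices of $\{x\ge0,\ Ax\le b+B\chi_X\}$ have entries at most $Sn^2U$, and its extreme rays are generated by zero-one vectors. So an accepted set has a solution with entries at most $(nSU)^{O(1)}$. Impose such a bound on $x$.

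Turn each row $i$ into an equation with right-hand side $b_i$. To do so, add a slack variable and subtract an artificial variable. For each free edge $e$, also subtract a variable *labelled* $e$, confined to $[0,B_{ie}\chi_X(e)]$. Give the slack and artificial variables sufficiently large bounds, and charge the artificial ones a sufficiently large penalty. Integers of magnitude $(nSU)^{O(1)}$ suffice, because the enlarged matrix is totally unimodular and so there are integer optimal solutions.

After renaming, we have a totally unimodular $A$ with column set $E$, where $|E|\le Sn^2$, and a function

$$v(X)=\max\{c\cdot x:\ Ax=b,\ 0\le x\le u,\ x_j=0\text{ for all }j\text{ closed in }X\}.$$

Here a column is *closed* in $X$ if it has a label which is not in $X$; otherwise it is *open*. The function $v$ is finite, integer-valued and non-decreasing. Its values differ by at most $Q=(nSU)^{O(1)}$, and $v(X)\ge c_0$ exactly when $X$ is augmenting. Choose $c_1$ so that $q\ge2$ and $(8/9)^qQ<1$.

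**5.3.** *There is a copy of the test on $n_0$ vertices within the test on $n$ vertices, and a way of fixing the edges outside it, with the following property. Regard $v$ as a function of the edges of the copy, let $\mathbf 1$ be the set of all of them, and put $d=v(\mathbf 1)-v(\emptyset)$. Then $d>0$, and*

$$v(Y)\le v(\emptyset)+d/8,\qquad v(P)\ge v(\mathbf 1)-d/8$$

*for every blocked $Y$ and every augmenting $P$ of the copy.*

Form a *chain* from $q$ copies by matching the vertex $t$ of each to the vertex $s$ of the next. Take $q$ chains with a common first vertex and a common last vertex. Add unused matching edges to reach $n$ vertices. We use only free edges which lie within copies. A set of them is augmenting exactly when, in some chain, its part in every copy is augmenting.

Begin with no edges and visit the chains in turn. If some blocked set of the present chain reduces the deficit $c_0-v$ to at most $8/9$ of its value, insert that set and go on. The union remains blocked, so the deficit remains at least one. The process must therefore halt at some chain. Let $v_0$ be the value at that time, and let $d_0=c_0-v_0$. No blocked set of this chain raises $v$ above $v_0+d_0/9$.

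Now insert all edges of all copies in this chain, and visit these copies in turn. If replacing the edges of the present copy by some augmenting set reduces the excess $v-v_0$ to at most $8/9$ of its value, do so and go on. The excess remains at least $d_0$. So this process also halts, at some copy, with an excess $\Delta\ge d_0$.

For that copy, $v(\mathbf 1)=v_0+\Delta$. Augmenting sets give at least $v_0+8\Delta/9$. Blocked sets, including the empty set, give values between $v_0$ and $v_0+\Delta/9$. Thus $d\ge8\Delta/9$, and the assertion follows.

From now on we keep only the labels belonging to this copy. A column closed by the fixed edges is given $u_j=0$.

**5.4.** Write $y^+=\max(y,0)$ and $y^-=\max(-y,0)$. For each $X$ choose an optimal solution $x^X$. Linear programming duality provides a vector $y^X$, differing from $c$ by a vector of the row space, such that

$$\sum_{j\text{ open in }X}\gamma_j(x,y^X)=v(X)-c\cdot x$$

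for every $x$ feasible for $X$. Here $\gamma_j(x,y)=u_jy_j^+-x_jy_j$, which is non-negative whenever $0\le x_j\le u_j$. Put $\pi_j=\gamma_j(x^\emptyset,y^{\mathbf 1})$, so that $\sum_j\pi_j=d$.

For a pair $(P,Y)$, set

$$\xi=x^P-x^\emptyset,\qquad \eta=y^Y-y^{\mathbf 1}.$$

The first lies in the kernel and depends only on $P$. The second lies in the row space and depends only on $Y$. Call a column a *witness* if its label lies in $P-Y$.

*There are numbers $\varepsilon_j\ge0$, with sum at most $d/4$, such that $\xi_j\eta_j\le\varepsilon_j-\pi_j$ whenever $j$ is not a witness.*

Let $\varepsilon_j=\gamma_j(x^P,y^{\mathbf 1})$, increased by $\gamma_j(x^\emptyset,y^Y)$ if $j$ is open in $Y$. The sum is $v(\mathbf 1)-v(P)+v(Y)-v(\emptyset)$, which is at most $d/4$. For $j$ open in $Y$, the inequality follows from the identity

$$\xi_j\eta_j=\gamma_j(x^\emptyset,y^Y)-\gamma_j(x^P,y^Y)+\gamma_j(x^P,y^{\mathbf 1})-\pi_j .$$

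Any other non-witness is closed in $P$ as well as in $Y$. For it, $x^P_j=x^\emptyset_j=0$, and both sides of the inequality vanish.

**5.5.** *Proof of* (5.1). For each $P$ and each $Y$, fix conformal decompositions $\xi=\sum\lambda_CC$ and $\eta=\sum\lambda'_DD$.

Choose a column $e$ with probability $\pi_e/d$. Then, independently for each $P$ with $\xi_e\ne0$, choose a circuit $C(P)$ through $e$, with probabilities $\lambda_C/|\xi_e|$. Choose cocircuits $D(Y)$ in the same way.

The scheme has the constant term $1/2$, carrying the label of $e$. For each column $f$ it has the term $\frac12K_{C(P)D(Y)}(e,f)$, carrying the label of $f$. This term is taken to be zero when $C(P)$ or $D(Y)$ is undefined. Terms without a label are discarded. By (4.1), this is a scheme with the stated width and number of terms.

Fix $(P,Y)$, and let $k(e,f)$ be the expectation of $K_{C(P)D(Y)}(e,f)$ for given $e$. If $\xi_e\eta_e<0$, then $\sum_fk(e,f)=1$. By conformity and (4.1)(i),

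$$\sum_e(\xi_e\eta_e)^-\,k(e,f)=\sum_{C,D}\lambda_C\lambda'_D\sum_eK_{CD}(e,f)=(\xi_f\eta_f)^+ .$$

Let $E_0$ be the set of non-witnesses, and put $\pi'_e=\min\big(\pi_e,(\xi_e\eta_e)^-\big)$. On $E_0$, (5.4) gives both $\pi'_e\ge\pi_e-\varepsilon_e$ and $(\xi_e\eta_e)^+\le\varepsilon_e$. Therefore

$$\sum_{e\in E_0}\pi_e\sum_{f\notin E_0}k(e,f)\ \ge\ \sum_{e\in E_0}\pi'_e-\sum_{f\in E_0}(\xi_f\eta_f)^+\ \ge\ \sum_{e\in E_0}\pi_e-\frac d2 .$$

The constant term succeeds whenever $e\notin E_0$. So the expected success is at least $(d-d/2)/(2d)=1/4$.

## 6. Hidden bases.

**6.0.** Throughout this section $N$ is a large integer, and

$$m=N^6,\qquad r=N^{34},\qquad w=N^{48},\qquad\theta=4/\log N .$$

We write $[m]$ for $\{1,\dots,m\}$.

*For some even $n_0\le N^{84}$ there is a distribution of pairs $(P,Y)$ on $n_0$ vertices under which every scheme of width at most $N$, with $\sigma\le2^N$ terms, has expected success at most*

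$$3(5\sigma)^\theta/N+O(1/N).$$

**6.1.** The matching consists of *pools* $(i,g)$, where $0\le i\le N+1$ is the *layer* and $g\in[r]$. Each pool has $w$ matching edges, numbered by $[w]$, and each edge has a plus end and a minus end. Thus $n_0=2(N+2)rw+2$.

A *zone* is a pair of pools in consecutive layers, its *left* and *right* pools. A *record* consists of a *pointer* $p\in[m]$ and of numbers

$$L(1),\dots,L(p-1),\qquad R(p+1),\dots,R(m)$$

in $[w]$. When a record is assigned to a zone, the numbers $L(j)$ *name* edges of the right pool, and the numbers $R(j)$ name edges of the left pool.

A *table* $\Theta$ assigns a record to every zone, and a *base edge* $z\in[w]$ to every pool in layers $1,\dots,N$. These zones and pools are its *coordinates*. In a uniformly random table they are independent.

A table colours the vertices as follows. The vertex $s$ and all pools of layer $0$ share one colour. The vertex $t$ and all pools of layer $N+1$ share another. Every other pool has a colour of its own. Both ends of a matching edge take the colour of its pool, with two exceptions.

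1. The minus end of a base edge is left uncoloured, and is called *inner*.
2. If any other edge is named by the record of a zone, both its ends take the colour of the other pool of that zone. Conflicts between zones are settled by a fixed rule.

Let $Y(\Theta)$ consist of the free edges which meet an inner vertex or join two vertices of one colour. Removing the $Nr$ inner vertices leaves $Nr+2$ colour classes, each of odd size, with no edge between them. So there is no perfect matching, and $Y(\Theta)$ is blocked.

**6.2.** A *route* $g=(g_0,\dots,g_{N+1})$ selects one pool in each layer. A *list system* $a$ consists of lists $R_0,L_1,R_1,\dots,L_N,R_N,L_{N+1}$, each in $[w]^m$. We read $L_i$ and $R_i$ as lists of edges in the pool $(i,g_i)$.

Consider the following walk from $s$. For $i=0,\dots,N$, and within this for $j=1,\dots,m$, it traverses $R_i(j)$ from plus to minus and then $L_{i+1}(j)$ from minus to plus. It ends at $t$. If no matching edge is repeated, this is an augmenting path, and we let $P(g,a)$ be its set of free edges. Otherwise let $P(g,a)$ be the set of all free edges.

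A table has $2N+1$ coordinates *on the route*: $N+1$ zones and $N$ pools. Let $\Omega$ be the set of their possible joint values. It does not depend on $g$.

Given $a$, we generate $\omega\in\Omega$ as follows. Choose pointers $p_0,\dots,p_N$ independently and uniformly. The record between layers $i$ and $i+1$ consists of $p_i$, the entries of $L_{i+1}$ before position $p_i$, and the entries of $R_i$ after position $p_i$. The base edge $z_i$ in layer $i$ is taken either *from the left*, $z_i=L_i(p_{i-1})$, or *from the right*, $z_i=R_i(p_i)$.

For $0\le k\le N$, let $\mu_{k,a}$ be the law of $\omega$ when $z_i$ is taken from the left for $i\le k$ and from the right for $i>k$. Let $\nu_a$ be its law when the sides are decided by independent fair coins. The support $\Omega_a$ of $\nu_a$ contains the support of each $\mu_{k,a}$. Whatever the pointers and coins, the remaining entries of $\omega$ are read from distinct places in $a$. Hence

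$$\text{the average of }\nu_a\text{ over uniform }a\text{ is uniform on }\Omega. \tag{1}$$

The distribution in (6.0) is obtained by choosing $g$, $a$ and $k$ independently and uniformly. Fill in the table on the route by $\mu_{k,a}$, and off the route uniformly. The pair is $(P(g,a),Y(\Theta))$.

**6.3.** *Except with probability $O(1/N)$, the set $P-Y$ consists of one edge, and this edge joins layers $k$ and $k+1$.*

Say that there is a *clash* if the walk repeats a matching edge, or if one of its matching edges is named by a record off the route. The probability is at most $(N+2)\cdot2m(2m+2rm)/w=O(1/N)$.

Suppose there is no clash. Between layers $i$ and $i+1$, the path keeps the colour of the left pool up to and including $R_i(p_i)$. It has the colour of the right pool from $L_{i+1}(p_i)$ onwards. The only free edge in doubt joins the minus ends of these two edges. It lies in $Y$ exactly when one of them is a base edge. For $i<k$ the second is, for $i>k$ the first is, and for $i=k$ neither is.

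**6.4.** *For every set $Z\subset\Omega$, all but a fraction $e^{-N^2/4}$ of the list systems $a$ satisfy*

$$\mu_{k,a}(Z)\le3\,\nu_a(Z)^{1-\theta}\qquad(0\le k\le N).$$

Put $\rho=1+2/\log N$. We pass from $\mu_{k,a}$ to $\nu_a$ in two stages, replacing the prescribed sides by coins first at the odd layers and then at the even layers. Let $\mu$ and $\mu'$ be the laws before and after a stage, and let $i_1,\dots,i_h$ be the layers changed. Since $(1+1/N)^N<3$ and $\rho^{-2}\ge1-\theta$, it suffices to prove

$$\mu(Z)\le(1+1/N)^h\,\mu'(Z)^{1/\rho}. \tag{2}$$

The $j$th *block* is the triple $(p_{i-1},p_i,z_i)$, where $i=i_j$. Different blocks have no pointer in common. For fixed $a$ they are independent under both laws. Given all the blocks, the rest of $\omega$ has the same law under both.

For arbitrary $\zeta_1,\dots,\zeta_j\in[m]^2\times[w]$, let $F_j(\zeta_1,\dots,\zeta_j)$ be the probability that $\omega\in Z$ when the first $j$ blocks are given these values and everything else is generated as for $\mu'$. Then $F_0=\mu'(Z)$, and every value of $F_j$ is a multiple of $(2m)^{-N-1}$. Write $\mathbb E$ and $\mathbb E'$ for the averages over the $j$th block under $\mu$ and $\mu'$. We have $F_{j-1}=\mathbb E'F_j$. Also $\mathbb E\le2\mathbb E'$ on non-negative functions.

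Fix $k$, the stage, $j$, the values $\zeta_1,\dots,\zeta_{j-1}$, and a multiple $y$ of $(2m)^{-N-1}$ in $[0,1]$. There are $e^{O(N\log N)}$ such choices. Let $I(p,p',z)$ indicate that $F_j(\zeta_1,\dots,\zeta_{j-1},(p,p',z))\ge y$. This indicator depends on $L_i$ only through its entries before position $p$. It depends on $R_i$ only through its entries after position $p'$.

Fix $p'$ and all lists other than $L_i$. Then the numbers

$$I(p,p',L_i(p))-\frac1w\sum_zI(p,p',z),\qquad p=1,\dots,m,$$

are martingale differences bounded by one. By Azuma's inequality, their mean exceeds $N^{-2}$ in absolute value with probability at most $2e^{-N^2/2}$. The same holds for $R_i$, read backwards with $p$ fixed.

Discard every $a$ for which any of these events occurs. The fraction discarded is at most $e^{-N^2/4}$. For the remaining $a$, the averages of $I$ with $z_i$ from the left and from the right are both within $N^{-2}$ of its average with $z_i$ uniform. Since $\mathbb E'I$ is their mean, $|\mathbb EI-\mathbb E'I|\le N^{-2}$.

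We claim that

$$\mathbb E\,F_j^{1/\rho}\le(1+1/N)\,F_{j-1}^{1/\rho}. \tag{3}$$

If $F_{j-1}=0$, both sides vanish. Otherwise let $f=(F_j/F_{j-1})^{1/\rho}$, so that $\mathbb E'f^\rho=1$. Each non-empty upper level set of $f$ has one of the indicators $I$. Integrating over the levels gives $\mathbb E\min(f,N)\le\mathbb E'\min(f,N)+1/N$. Consequently

$$\mathbb Ef\le\frac1N+\mathbb E'\big[\min(f,N)+2(f-N)^+\big]\le\frac1N+\mathbb E'\Big[\frac{f^\rho}\rho+1-\frac1\rho\Big]=1+\frac1N .$$

The second inequality holds pointwise. For $f\le N$ it is Young's inequality. For $f>N$ we have $f^\rho/\rho\ge4f/\rho\ge2f$, because $N^{\rho-1}=4$. This proves (3).

Finally, $\mu(Z)$ is the $\mu$-average of $F_h$, and $F_h\le F_h^{1/\rho}$. Applying (3) for $j=h,\dots,1$ gives (2).

**6.5.** The next statement limits what a short message about a table can say about an unknown route. Let $\Theta$ be uniform, and write $\Theta_g$ for its part on the route $g$.

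*Let $\psi$ be a function of the table with at most $2^N$ values. For each value $v$, put*

$$m_v(g,a)=\max_{\omega\in\Omega_a}\Pr[\psi(\Theta)=v\mid\Theta_g=\omega].$$

*Then the average of $\sum_vm_v(g,a)$ over uniform $g$ and $a$ is at most $5$.*

We cut each set $\psi^{-1}(v)$ into pieces. Suppose that what remains of it, $X$, has probability greater than $2^{-N}/|\Omega|$. Choose a maximal set $J$ of coordinates for which some value $\zeta$ satisfies

$$\Pr[\Theta_J=\zeta\mid X]\ge2^{|J|/(2N+1)}\Pr[\Theta_J=\zeta].$$

The empty set has this property, so $J$ exists. Remove the piece $Z=X\cap\{\Theta_J=\zeta\}$ and repeat. The final remainder has conditional probability at most $2^{-N}$ given any value of $\Theta_g$. So all the remainders together contribute at most one.

Consider a piece $Z$. The displayed inequality gives $2^{|J|/(2N+1)}\le1/\Pr[X]$, and hence

$$|J|\le(2N+1)(N+\log|\Omega|)\le N^9 .$$

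By maximality, any value of any $2N+1$ or fewer coordinates outside $J$ is at most twice as probable given $Z$ as it is unconditionally. Let $J'$ be the part of $J$ on the route, and let $\zeta'$ be the restriction of $\zeta$ to $J'$. It follows that

$$\Pr[Z\mid\Theta_g=\omega]\le\frac{2\Pr[Z]}{\Pr[\Theta_{J'}=\zeta']},$$

and that the left side vanishes unless $\omega_{J'}=\zeta'$.

For given $a$, the value $\omega_{J'}$ depends on at most $2|J'|$ pointers and $|J'|$ coins. So if $\omega_{J'}=\zeta'$ occurs at all in $\Omega_a$, its probability under $\nu_a$ is at least $(2m^2)^{-|J'|}$. By (1), the fraction of $a$ for which it occurs is at most $(2m^2)^{|J'|}\Pr[\Theta_{J'}=\zeta']$. Thus the average over $a$ of $\max_{\omega\in\Omega_a}\Pr[Z\mid\Theta_g=\omega]$ is at most

$$2\Pr[Z]\,(2m^2)^{|J'|}.$$

Mark each pool which belongs to $J$ or is the left pool of a zone in $J$. At most $|J|$ pools are marked, and $|J'|$ is at most twice the number of marked pools on the route. The layers of the route are independent, so the average of $(2m^2)^{|J'|}$ over $g$ is at most $\exp(4m^4|J|/r)\le2$. The pieces therefore contribute at most $4\sum\Pr[Z]\le4$.

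**6.6.** *Proof of* (6.0). Write the terms as $T_i=G_i(\phi_i(P),Y)\,H_i(P,\psi_i(Y))$. By (6.3), apart from an error $O(1/N)$, term $i$ contributes only if its label joins layers $k$ and $k+1$. This happens for at most one value $k_i$ of $k$.

Fix a route $g$. For values $u$ of $\phi_i$ and $v$ of $\psi_i$, let $f_{iuv}(\omega)$ be the average, over tables with $\Theta_g=\omega$, of

$$G_i(u,Y(\Theta))\cdot\mathbf 1[\psi_i(Y(\Theta))=v].$$

These functions do not depend on $a$. Put $\kappa=2^{-N}/\sigma$, and apply (6.4) to all the sets $\{f_{iuv}\ge j\kappa\}$ with $1\le j\le1/\kappa$. There are at most $2^{5N}$ of them. So the conclusion holds for all of them, except for a fraction $O(1/N)$ of the list systems. On the exceptions the success is at most one.

Fix any other $a$, and let $P=P(g,a)$. Write $f_{iv}$ for $f_{iuv}$ with $u=\phi_i(P)$. Let $m_{iv}$ be the quantity of (6.5) for the function $\psi_i(Y(\Theta))$. On $\Omega_a$ we have $f_{iv}\le m_{iv}$. By summing over levels and using Hölder's inequality,

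$$\mu_{k,a}(f_{iv})\le\kappa+3\kappa\sum_{1\le j\le m_{iv}/\kappa}\nu_a(f_{iv}\ge j\kappa)^{1-\theta}\le\kappa+3\,m_{iv}^\theta\,\nu_a(f_{iv})^{1-\theta}.$$

Here $\mu(f)$ denotes the average of $f$ under $\mu$.

Every $Y(\Theta)$ is blocked, including those generated by $\nu_a$. The condition $\sum T_i\le1$ therefore gives

$$\sum_{i,v}H_i(P,v)\,\nu_a(f_{iv})\le1 .$$

Using $H_i\le H_i^{1-\theta}$ and Hölder's inequality once more, we obtain

$$\sum_{i,v}H_i(P,v)\,\mu_{k_i,a}(f_{iv})\le1+3\Big(\sum_{i,v}m_{iv}\Big)^\theta .$$

Divided by $N+1$, the left side bounds the contribution of the terms to the success at $(g,a)$. By (6.5) and concavity, the average of the right side over all $g$ and $a$ is at most $1+3(5\sigma)^\theta$. This proves (6.0).

## 7. The lower bound.

**7.0.** *Proof of* (c). Let a unimodular monotone programme of size $S$ and height at most $2^{n^{1/3}}$ perform Berge's test. We may assume that $S\le n^{\log n}$. Take

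$$N=\lfloor n^{1/420}\rfloor,\qquad q=\lfloor n^{2/5}\rfloor,$$

and take $n_0\le N^{84}\le n^{1/5}$ from (6.0). For large $n$ the hypotheses of (5.1) hold. The resulting schemes have width at most $N$, and at most $Sn^2+1\le2^N$ terms.

One of them has expected success at least $1/4$ under the distribution of (6.0). Hence $(5(Sn^2+1))^\theta\ge N/13$, that is,

$$5(Sn^2+1)\ge(N/13)^{(\log N)/4}.$$

This gives $S\ge n^{\delta\log n}$ for an absolute constant $\delta>0$, and completes the proof of the theorem.

**7.1.** *Suppose that each edge of a bipartite graph is either permanent or is present exactly when a specified edge of an $n$-vertex graph $G$ is present. Suppose that, for every $G$, the bipartite graph has a perfect matching if and only if $G$ does. Then, for even $n$, the bipartite graph has $n^{\Omega(\log n)}$ vertices.*

Restrict to the graphs $M\cup X$. Bipartite matching, with each variable bounded by the presence of its edge, is a unimodular monotone programme whose size and height are polynomial in the number of vertices. Either that number already exceeds $n^{\log n}$, or (c) applies.

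**7.2.** We have not tried to improve the very small constant $\delta$. By (b), no stronger order of growth can be obtained from a single augmentation, whatever may be true of the whole matching problem.

We do not know whether the bound on the height can be removed. With much longer numbers, the deficit in (5.3) might keep shrinking until all the chains are used up, and the argument gives no conclusion.
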